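\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mom}[1]{[\![#1]\!]_p}
\begin{document}
\title{Adaptive Optimal Control of Linear Periodic Systems: Minimax Rates for Sampled-Data Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately the optimal controller of an unknown continuous-time linear periodic (CTLP) system can be learned from exact state samples under Brownian process noise. The system is stabilizable and detectable and its period is known. The input matrix is continuous, while the state matrix is only bounded and measurable. An off-policy value iteration (VI) algorithm is given, together with finite-sample uniform error bounds for inputs that are regular within each period. The bounds hold under an excitation condition, which an explicit experiment with state resets is proved to satisfy. Suppose further that the input matrix is H\"older smooth of order $r$, the optimal gain is not identically zero, and the sampling grid is dyadic. Then the bound on the gain is locally minimax among experiments with bounded zero-order-hold inputs, jointly in the sampling interval and the effective noise level when both are small. For $r>1/4$ the same holds for the optimal cost matrix, whose statistical error has the parametric order. Neither rate requires any smoothness of the state matrix.
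\end{abstract}

\section{Introduction}
Adaptive dynamic programming (ADP) computes optimal feedback laws for differential equations from measured trajectories. Among its methods, value iteration (VI) is attractive because it can be started without a stabilizing controller \cite{BJ16,BJ19}. For linear time-invariant systems, learning-based control now has a quantitative theory, which relates the quality of the learned controller to the noise and the amount of data; see, e.g., \cite{Mania,Basei,ZLZ,SF,YZ}. In that theory the unknown is a finite-dimensional parameter.

For continuous-time linear periodic (CTLP) systems the unknowns $A(\cdot)$ and $B(\cdot)$ are functions, and much less is known. Pang and Jiang \cite{PJ} introduced an off-policy VI algorithm based on $N$ Fourier harmonics. Their main result \cite[Theorem 2]{PJ} states that the learned gain approaches the optimal gain uniformly. It concerns noise-free, continuously recorded data and gives no rate. It also requires continuously differentiable $A$ and $B$ and two rank conditions uniform in $N$, one of which cannot hold for all $N$ with a bounded sampling interval (see Remark \ref{rem:PE}). Policy iteration counterparts appear in \cite{PJM,Bias}, and the truncation error of a harmonic identification method is studied in \cite{VRID}. To our knowledge, the attainable accuracy of the learned periodic controller has not been determined.

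In this paper we strengthen \cite[Theorem 2]{PJ} by means of a modified VI algorithm. Suppose that the state is sampled exactly, at interval $\Delta$, during $2M$ periods, with process noise of intensity at most $\sigma$, and put $\eps=\sigma/\sqrt M$. In Section \ref{sec:VI} we prove a finite-sample uniform bound (Theorem \ref{thm:main}) for stabilizable and detectable systems with bounded measurable $A$ and continuous $B$. The input may depend on past data, provided that it is regular within each period and that the data are exciting and bounded in mean square. An explicit experiment with resets meets these requirements. Without noise, $n+m$ periods of this experiment give the uniform convergence sought in \cite{PJ}, where $n$ and $m$ are the state and input dimensions. In Section \ref{sec:opt} we consider $B$ of H\"older order $r$, bounded zero-order-hold inputs, dyadic grids and small $\Delta,\eps$. Near every such system with a nonzero optimal gain, the best possible uniform errors are shown to be of order
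\[
\Delta^{\min\{r,1\}}+\big(\eps^2\log(1/\eps)\big)^{\frac{r}{2r+1}}
\qquad\text{and}\qquad
\Delta^{\min\{2r,1\}}+\eps .
\]
The first is for the gain and holds for all $r>0$. The second is for the cost matrix and holds for $r>1/4$. Our algorithm attains both. Section \ref{sec:con} concludes.

Several ingredients come from earlier work. Continuous dependence of solutions on the integrals of the coefficients is the principle behind averaging theory \cite{Kurzweil}, which is applied to Riccati equations in \cite{SS}. The exponent $r/(2r+1)$ and the testing method for lower bounds are classical in nonparametric statistics \cite{Stone,Tsybakov}. So are sample splitting and the threshold $1/4$ for quadratic functionals \cite{BR}. Time-dependent coefficients of uncontrolled linear diffusions are estimated in \cite{Marie,MSP}. Our analysis rests on two further observations. Discrete VI tolerates errors that are small only after integration, uniformly in the horizon. Moreover, least-squares errors at different phases cancel in exactly this sense, even for dependent and nonstationary data.

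\textbf{Notations}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, $\mathbf e_i$ is the $i$th unit vector, and $\mathrm{sym}(X)=(X+X^\top)/2$. For a $T$-periodic matrix function $F$, $\|F\|_\infty$ is its essential supremum norm, $\omega_F$ is its modulus of continuity, and $E_N(F)$ is its uniform distance from the trigonometric polynomials of degree at most $N$. We set
\[
\|F\|_\star=\sup_{0\le b-a\le T}\Big\|\int_a^bF(t)\,\dd t\Big\|.
\]
For $r=q+\theta$, with $q\ge0$ an integer and $\theta\in(0,1]$, $\|F\|_{C^r}$ is the sum of the uniform norms of $F,\dots,F^{(q)}$ and the $\theta$-H\"older constant of $F^{(q)}$.

\section{Problem Formulation and Preliminaries}
Consider the system and cost
\begin{equation}\label{sys}
\dot x=A(t)x+B(t)u,\qquad
\mathcal J(t_0,\xi,u)=\int_{t_0}^\infty\big(|C(t)x|^2+u^\top R(t)u\big)\dd t,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $x(t_0)=\xi$. All coefficients are $T$-periodic. The matrix $A$ is bounded and measurable, $B$ and $C$ are continuous, and $R$ is symmetric, positive definite and Lipschitz. The learner knows $T$, $C$ and $R$, but not $A$ or $B$. With $S=BR^{-1}B^\top$ and $Q=C^\top C$, the periodic Riccati equation (PRE) is
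\begin{equation}\label{PRE}
-\dot P(s)=\mathcal F_s(P(s)),\qquad
\mathcal F_s(Y)=A(s)^\top Y+YA(s)-YS(s)Y+Q(s).
\end{equation}
The next assumption is stabilizability and detectability, with names given to the constants. The gains in it need not be known.

\begin{assumption}\label{as:1}
There are $\kappa\ge1$, $\lambda>0$ and measurable $T$-periodic $K_0,L_0$ such that the transition matrices of $A-BK_0$ and $A-L_0C$ have norm at most $\kappa e^{-\lambda(t-s)}$ for $t\ge s$. The uniform norms of $A,B,C,R,R^{-1},K_0,L_0$ and the Lipschitz constant of $R$ are at most $\kappa$.
\end{assumption}

Unless stated otherwise, $c$ denotes a positive constant that may change from line to line. It depends only on $n,m,T,\kappa,\lambda$ and on the numbers $\alpha,\beta$ of Definition \ref{def:E} below.

Let $P(\cdot;s_f)$ solve \eqref{PRE} with $P(s_f;s_f)=0$, and let $\Psi_{s_f}$ be the transition matrix of $A-SP(\cdot;s_f)$. The following lemma is known in substance \cite{Bittanti,YZZ}. We prove it in order to cover measurable $A$ and to track the constants.

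\begin{lemma}\label{lem:nominal}
Under Assumption \ref{as:1}, the PRE has a $T$-periodic solution $P^*\ge0$, and there is $\mu=\mu(\kappa,\lambda)>0$ such that, for $s\le t\le s_f$,
\[
\|P(s;s_f)\|\le c,\qquad \|\Psi_{s_f}(t,s)\|\le ce^{-\mu(t-s)},\qquad
\|P(s;s_f)-P^*(s)\|\le ce^{-2\mu(s_f-s)}.
\]
The transition matrix of $A-SP^*$ satisfies the same bound as $\Psi_{s_f}$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

By \eqref{PRE}, $P(\cdot;s_f)$ and $P^*$ are Lipschitz with constant $c$. The functions approximated in \cite[Theorem 2]{PJ} are
\[
K^*=R^{-1}B^\top P^*,\qquad H^*=A^\top P^*+P^*A .
\]
For every bounded, exponentially stabilizing gain $K$, completion of squares gives
\begin{equation}\label{square}
\mathcal J(t_0,\xi,-Kx)=\xi^\top P^*(t_0)\xi+\int_{t_0}^\infty|R^{1/2}(K-K^*)x|^2\dd t .
\end{equation}
Thus $K^*$ is the optimal gain and $P^*$ is the optimal cost matrix.

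Fix an integer $J\ge1$, and put $\Delta=T/J$, $\tau_j=j\Delta$ and $I_j=[\tau_j,\tau_{j+1})$. A \emph{step function} $F$ is $T$-periodic and has a constant value $F_j$ on each cell $I_j$. We write $F^\Delta$ for the step function of cell averages of $F$. Since an interval contains at most two incomplete cells,
\begin{equation}\label{cell}
\|F^\Delta-F\|_\star\le4\Delta\|F\|_\infty .
\end{equation}
We use three standard facts. The first follows by integration by parts.

\begin{fact}\label{f:ibp}
Let $b-a\le T$, and let the integral of $F$ over every subinterval of $[a,b]$ have norm at most $\eta$. If the norm and the Lipschitz constant of $Y_i$ on $[a,b]$ are at most $y_i$, then $\|\int_a^bY_1FY_2\|\le(1+2T)y_1y_2\eta$.
\end{fact}

\begin{fact}[\cite{Zygmund}]\label{f:VP}
For $N\ge1$, let $V_N$ be the de la Vall\'ee Poussin operator, which multiplies the $k$th Fourier coefficient by $\min\{1,\max\{0,2-|k|/N\}\}$. Then $\|V_NF\|_\infty\le3\|F\|_\infty$ and $\|V_NF-F\|_\infty\le4E_N(F)$. Its convolution kernel has squared $L^2(0,T)$ norm at most $4N/T$. By Bernstein's inequality, $\|V_NF\|_\infty$ is at most twice the maximum of $\|V_NF\|$ over $16N$ equally spaced points of a period. Finally, $E_N(F)\to0$ for continuous $F$, and $E_N(F)\le c_rN^{-r}\|F\|_{C^r}$ by Jackson's theorem.
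\end{fact}

\begin{fact}[{\cite[Chapter IV]{RY}}]\label{f:mart}
A continuous scalar local martingale $X$ with $X_0=0$ satisfies $\mathbb P(\sup_t|X_t|\ge v,\ \langle X\rangle_\infty\le q)\le2e^{-v^2/(2q)}$ for all $v,q>0$.
\end{fact}

\section{Value Iteration based Learning from Sampled Data}\label{sec:VI}
We begin by showing that VI is sensitive only to the integrals of the errors in its coefficients.

\begin{lemma}\label{lem:weak}
Under Assumption \ref{as:1} there is $\eta_0>0$, independent of $s_0$ and $s_f$, with the following property. Let $Y$ be symmetric and absolutely continuous on $[s_0,s_f]$, with $Y(s_f)=0$, and put $d=-\dot Y-\mathcal F_s(Y)$. Suppose that $0<\eta\le\eta_0$ and that $\|\int_a^bd\|\le\eta$ on all subintervals of length at most $T$. Then $\|Y(s)-P(s;s_f)\|\le c\eta$ on $[s_0,s_f]$.
\end{lemma}
\begin{proof}
Put $X=Y-P(\cdot;s_f)$ and $A_c=A-SP(\cdot;s_f)$. Then $-\dot X=A_c^\top X+XA_c-XSX+d$, so
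\begin{equation}\label{voc}
X(s)=\int_s^{s_f}\Psi_{s_f}(t,s)^\top(d-XSX)(t)\,\Psi_{s_f}(t,s)\,\dd t .
\end{equation}
Cut the integral at the points $s+lT$. On the $l$th piece, $\Psi_{s_f}(\cdot,s)$ and its derivative are bounded by $ce^{-\mu lT}$. By Fact \ref{f:ibp}, the continuous function $g(s)=\max_{[s,s_f]}\|X\|$ therefore satisfies $g\le c_1\eta+c_1g^2$ for a constant $c_1$. If $4c_1^2\eta_0<1$, this excludes the value $g=2c_1\eta$. Since $g(s_f)=0$, we have $g<2c_1\eta$ throughout.
\end{proof}

Given step functions $\hat A,\hat S,\hat Q$, with $\hat S$ and $\hat Q$ symmetric, consider the discrete VI
\begin{equation}\label{VI}
P_L=0,\qquad
P_i=P_{i+1}+\Delta\big(\hat A_i^\top P_{i+1}+P_{i+1}\hat A_i-P_{i+1}\hat S_iP_{i+1}+\hat Q_i\big),\quad i=L-1,\dots,0 .
\end{equation}
The matrices $\hat S_i$ are allowed to be indefinite.

\begin{theorem}\label{thm:VI}
Let Assumption \ref{as:1} hold, and let $\hat A,\hat S,\hat Q$ be bounded in norm by $\kappa_1$. There are $\eta_1,c>0$, which may also depend on $\kappa_1$, such that if
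\[
\eta:=\Delta+\|\hat A-A\|_\star+\|\hat S-S\|_\star+\|\hat Q-Q\|_\star\le\eta_1,
\]
then $\|P_i-P^*(\tau_i)\|\le c\,(\eta+e^{-2\mu(L-i)\Delta})$ for all $L$ and all $0\le i\le L$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The rest of the section proceeds as follows. We collect two batches of data, and in each batch we regress the state increments on the state and input, cell by cell. We then show that the regression errors cancel upon integration (Lemma \ref{lem:LS}). The quadratic coefficient $S$ is estimated with one factor from each batch, so that no error is squared. Theorem \ref{thm:VI} then yields $P^*$. Fourier smoothing enters only at the end, for the factors $B$ and $A$ that appear explicitly in $K^*$ and $H^*$.

The experiment occupies the periods $k=0,\dots,2M-1$. The first $M$ periods form batch $1$ and the others form batch $2$. The state may, but need not, be reset between periods. Let $z_k(\tau)=[x_k(\tau)^\top,u_k(\tau)^\top]^\top$, $\tau\in[0,T]$, be the state and input in period $k$, and put $\Theta=[A,\ B]$. During learning,
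\begin{equation}\label{sde}
\dd x_k=\Theta(\tau)z_k\,\dd\tau+D_k(\tau)\,\dd w_k .
\end{equation}
Here $w_k(\tau)=w(kT+\tau)-w(kT)$ for a standard Wiener process $w$ with respect to a filtration $(\mathcal G_t)$, and $D_k$ is unknown and possibly zero.

\begin{assumption}\label{as:2}
Each $z_k(0)$ is $\mathcal G_{kT}$-measurable, and $\dd z_k=f_k\,\dd\tau+\Sigma_k\,\dd w_k$ on $[0,T]$. Here $f_k,\Sigma_k$ are progressively measurable, $f_k$ is pathwise integrable, the first $n$ rows of $\Sigma_k$ form $D_k$, and $\|\Sigma_k\|\le\sigma$.
\end{assumption}

This covers adapted inputs that are Lipschitz within each period, such as the sums of sinusoids used in \cite{PJ}. A linear state feedback with a bounded Lipschitz gain may be added to them. No independence or stationarity across periods is assumed.

For a given batch, write $\langle\cdot\rangle_M$ for the average over its periods $k$. Put $z_{k,j}=z_k(\tau_j)$ and define, for $0\le j<J$,
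\begin{equation}\label{LS}
G_j=\big\langle z_{k,j}z_{k,j}^\top\big\rangle_M,\qquad
\hat\Theta_j=\frac1\Delta\big\langle(x_k(\tau_{j+1})-x_k(\tau_j))z_{k,j}^\top\big\rangle_M\,G_j^\dagger ,
\end{equation}
where $\dagger$ is the pseudoinverse. The step function obtained from batch $i$ is denoted by $\hat\Theta^{(i)}=[\hat A^{(i)},\hat B^{(i)}]$.

\begin{definition}\label{def:E}
Given $\alpha,\beta>0$ with $\beta\ge\sigma$, the excitation event $\mathcal E$ is the event that, in both batches,
\[
G_j\ge\alpha I\quad\text{for all }j,\qquad
\big\langle|z_k(\tau)|^2+|f_k(\tau)|^2\big\rangle_M\le\beta^2\quad\text{for a.e. }\tau\in[0,T].
\]
\end{definition}

\begin{remark}\label{rem:PE}
The matrices $G_j$ have the fixed size $n+m$. In contrast, \cite[Assumption 2]{PJ} asks that a normalized Gram matrix of size proportional to $N$ be at least $\alpha I$ while $|x|\le\beta$, with $\alpha,\beta$ independent of $N$. Each regressor there contains the block $\int F_N\otimes\tilde x\,\dd t$, taken over an interval of length $\Delta t$. Here $F_N$ lists the first $2N+1$ trigonometric functions and $|\tilde x|=|x|^2$. Split the interval into $\lceil\Delta t/T\rceil$ pieces of length at most $T$ and apply Bessel's inequality on each. The squared norm of the block is then at most $(T+\Delta t)\Delta t\,\beta^4$. Taking the trace of the corresponding block of the Gram matrix gives $\alpha(2N+1)\le(T+\Delta t)\Delta t\,\beta^4$. Hence, for bounded $\Delta t$, that assumption can hold for only finitely many $N$.
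\end{remark}

Recall that $\eps=\sigma/\sqrt M$. For a failure probability $\delta\in(0,1)$, we use grids that satisfy
\begin{equation}\label{grid}
\eps^2\log(2J/\delta)\le\Delta .
\end{equation}
Data sampled more finely can be thinned, as in the proof of Theorem \ref{thm:minimax}. The next lemma shows that excitation can be achieved for every system.

\begin{lemma}\label{lem:exp}
Let Assumption \ref{as:1} hold, $M\ge n+m$ and $\|D_k\|\le\sigma\le1$. In period $k$, set $z_k(0)=\mathbf e_{1+(k\bmod(n+m))}$ and keep the input constant. Then Assumption \ref{as:2} holds. There are $\alpha,\beta,\Delta_0>0$, depending only on $n,m,T,\kappa$, such that \eqref{grid} and $\Delta\le\Delta_0$ imply $\mathbb P(\mathcal E)\ge1-\delta$. If $\sigma=0$, then $\mathcal E$ always occurs.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The noise in a single estimate $\hat\Theta_j$ has scale $\eps/\sqrt\Delta$. The errors of different cells need not form a martingale difference sequence, because $G_j$ depends on the whole batch. Nevertheless, they integrate like white noise of level $\eps$.

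\begin{lemma}\label{lem:LS}
Let Assumptions \ref{as:1} and \ref{as:2} and \eqref{grid} hold, and let $\Delta$ be smaller than a suitable constant. There is an event $\mathcal E'\subset\mathcal E$, with $\mathbb P(\mathcal E\setminus\mathcal E')\le\delta/2$, on which
\[
\hat\Theta^{(i)}=\Theta^\Delta+b^{(i)}+\nu^{(i)},\qquad
\|b^{(i)}\|_\infty\le c\Delta,\qquad\|\nu^{(i)}\|_\infty\le c,\qquad i=1,2 .
\]
Write $\mom{X}=(\mathbb E[1_{\mathcal E'}\|X\|^p])^{1/p}$. For $p\ge4$, $N\ge1$, and every scalar $\mathcal G_{(i-1)MT}$-measurable step function $a$ with $|a|\le1$,
\begin{equation}\label{white}
\mom{\,\|a\nu^{(i)}\|_\star}\le c\eps\sqrt p,\qquad
\mom{\,\|V_N\nu^{(i)}\|_\infty}\le cN^{1/p}\eps\sqrt{Np}.
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Let $R_\Delta$ be the step function with values $R(\tau_j)$. We run \eqref{VI} with $s_f=L\Delta\ge T$ and
\begin{equation}\label{coef}
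\hat A=\hat A^{(1)},\qquad
\hat S=\mathrm{sym}\big(\hat B^{(1)}R_\Delta^{-1}\hat B^{(2)\top}\big),\qquad
\hat Q=Q^\Delta .
\end{equation}
Let $\bar P$ be the continuous, $T$-periodic, piecewise linear function with $\bar P(\tau_j)=P_j$ for $0\le j<J$. The outputs are
\begin{equation}\label{out}
\bar K=R^{-1}\bar B^\top\bar P,\qquad
\bar H=\bar A^\top\bar P+\bar P\bar A,\qquad\text{where }[\bar A,\ \bar B]=V_N\hat\Theta^{(1)} .
\end{equation}
To state the main result, put $\ell_N=4+\log(N/\delta)$ and
\begin{align*}
\gamma_P&=\Delta+\omega_B(\Delta)^2+\eps\sqrt{\ell_1}+e^{-2\mu s_f},\\
\gamma_K&=\gamma_P+\omega_B(\Delta)+E_N(B)+\eps\sqrt{N\ell_N}.
\end{align*}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, there are $c,\gamma_0>0$, depending only on $n,m,T,\kappa,\lambda,\alpha,\beta$, with the following property. Let $N\ge1$ and $s_f\ge T$, and suppose that \eqref{grid} holds and $\gamma_P\le\gamma_0$. Then the following statements hold on $\mathcal E$, outside an event of probability at most $\delta$.
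\begin{enumerate}
\item $\|\bar P-P^*\|_\infty\le c\gamma_P$ and $\|\bar K-K^*\|_\infty\le c\gamma_K$.
\item If $A$ is continuous, then $\|\bar H-H^*\|_\infty\le c\,(\gamma_K+\omega_A(\Delta)+E_N(A))$.
\item If $\gamma_K\le\gamma_0$, then $u=-\bar Kx$ exponentially stabilizes \eqref{sys}, and for all $t_0$ and $\xi$,
\[
0\le\mathcal J(t_0,\xi,-\bar Kx)-\xi^\top P^*(t_0)\xi\le c\gamma_K^2|\xi|^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Algorithm \ref{alg} collects the steps.

\begin{algorithm2e}
\begin{minipage}{.9\linewidth}
Choose $M$, $J$, $N$ and $L\ge J$.\newline
Sample the state and input over $2M$ periods, for instance in the experiment of Lemma \ref{lem:exp}.\newline
Compute \eqref{LS} for each batch and form \eqref{coef}.\newline
Run the recursion \eqref{VI} and interpolate $P_0,\dots,P_{J-1}$.\newline
Return $\bar P$, $\bar H$ and the controller $u=-\bar K(t)x$ from \eqref{out}.
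\caption{Sampled-data off-policy VI}\label{alg}
\end{minipage}
\end{algorithm2e}

In the noise-free setting of \cite{PJ}, neither a second batch nor regularity of the input is needed.

\begin{corollary}\label{cor}
Let Assumption \ref{as:1} hold, $D_k=0$, and let the input be bounded and measurable. Use a single batch in both roles, and replace $u_k(\tau_j)$ in $z_{k,j}$ by the average of $u_k$ over $I_j$. Suppose that $G_j\ge\alpha I$ for all $j$ and $\langle|z_k(\tau)|^2\rangle_M\le\beta^2$ for all $\tau$. Then, for $\gamma_K\le\gamma_0$, the conclusions of Theorem \ref{thm:main} on $\bar K$ and $\bar H$ hold deterministically.

In particular, $n+m$ periods of the experiment in Lemma \ref{lem:exp} give $\bar K\to K^*$ uniformly as $\Delta\to0$ and $N,s_f\to\infty$, with no relation imposed among these parameters. If $A$ is continuous, then also $\bar H\to H^*$ uniformly.
\end{corollary}
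\begin{proof}
We have
\[
x_k(\tau_{j+1})-x_k(\tau_j)-\Delta\Theta^\Delta_jz_{k,j}
=\int_{I_j}\big[A(x_k-x_k(\tau_j))+(B-B^\Delta)u_k\big]\dd\tau .
\]
The root mean square of the right side over $k$ is at most $c\Delta(\Delta+\omega_B(\Delta))$. Hence $\|\hat\Theta-\Theta^\Delta\|_\infty\le c(\Delta+\omega_B(\Delta))$. The proof of Theorem \ref{thm:main} now applies with $\nu=0$ and this bound on $b$. It adds only $c\,\omega_B(\Delta)\le c\gamma_K$ to each estimate. The last claims follow from Lemma \ref{lem:exp} and Fact \ref{f:VP}.
\end{proof}

\begin{remark}
For the gain, the choice of $N$ is governed by $B$ alone. If $B$ is constant but unknown, then $N=1$ gives $\gamma_K\le2(\Delta+\eps\sqrt{\ell_1}+e^{-2\mu s_f})$. An example is the triple inverted pendulum of \cite[Section IV]{PJ}. It is fully actuated and has $C=I$, so Assumption \ref{as:1} holds for every bounded measurable periodic load. The statistical error of its gain is therefore $O(\sigma/\sqrt M)$, even if the load is discontinuous.
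\end{remark}

\section{Optimality of the Rates}\label{sec:opt}
Fix $r>0$, the weights $C,R$, and a nominal pair $(A^\circ,B^\circ)$ that satisfies Assumption \ref{as:1} and $\|B^\circ\|_{C^r}<\infty$. Denote its optimal cost matrix and gain by $P^\circ$ and $K^\circ$. Let $\mathcal N$ be the set of $T$-periodic systems \eqref{sde} with a constant $n\times n$ noise matrix $D$ and
\[
\|A-A^\circ\|_\infty\le\rho,\qquad\|B-B^\circ\|_{C^r}\le\rho,\qquad\|D\|\le\sigma .
\]
Here $\rho>0$ is any radius so small that Assumption \ref{as:1} holds on $\mathcal N$ with constants $(2\kappa,\lambda/2)$. Such radii exist by Gronwall's inequality.

A \emph{sampled-data learner} runs the system for $2M$ periods and observes the state at the multiples of $\Delta$. It holds the input constant between these instants, with $|u|\le1$. It chooses the initial state and may reset the state to any value between periods. Its decisions and its final estimate are arbitrary measurable functions of the past samples and an independent random seed. It may know $\mathcal N$.

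Let $\mathcal R_K$ be the infimum of all $\gamma$ for which some learner outputs $\hat K$ with
\[
\mathbb P\big(\|\hat K-K^*\|_\infty>\gamma\big)\le1/4\quad\text{for every system in }\mathcal N .
\]
Define $\mathcal R_P$ in the same way for $P^*$. In this section and in the proof of the next theorem, constants depend only on the nominal problem, $r$ and $\rho$. The symbol $\asymp$ denotes equality up to such constant factors.

\begin{theorem}\label{thm:minimax}
Suppose that $K^\circ\not\equiv0$. Let $M\ge n+m$, $0\le\sigma\le1$, and let $J$ be a power of two. For all sufficiently small $\Delta$ and $\eps$,
\begin{align}
\mathcal R_K&\asymp\Delta^{\min\{r,1\}}+\big(\eps^2\log(1/\eps)\big)^{\frac r{2r+1}}&&\text{if }r>0,\label{RK}\\
\mathcal R_P&\asymp\Delta^{\min\{2r,1\}}+\eps&&\text{if }r>1/4,\label{RP}
\end{align}
where the noise terms are zero when $\eps=0$. Both orders are attained simultaneously by Algorithm \ref{alg}, suitably tuned and applied on a subgrid to the experiment of Lemma \ref{lem:exp}.
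\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
The noise terms in the lower bounds are proved with $A=A^\circ$ fixed. Thus an unknown, merely measurable state matrix leads to the same statistical rates as a known one. Adaptive choice of the inputs and resets does not improve the rates either.
\end{remark}

\section{Conclusion}\label{sec:con}
A sampled-data VI algorithm has been shown to learn the optimal controller of a stabilizable and detectable CTLP system with explicit uniform error bounds. It needs no smoothness of the state matrix, and its excitation condition can be met by a simple experiment with resets. Under the hypotheses of Theorem \ref{thm:minimax}, the bounds are optimal up to constants. The results assume a known period and exact state samples, and they do not determine the minimax rate for $P^*$ when $r\le1/4$. These restrictions are left for future work.

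\appendix
\subsection{Proof of Lemma \ref{lem:nominal}}
By finite-horizon linear quadratic theory, $P(\cdot;s_f)\ge0$ exists on $(-\infty,s_f]$. The minimal cost on $[s,s_f]$ is $\xi^\top P(s;s_f)\xi$, and the optimal trajectory is $x(t)=\Psi_{s_f}(t,s)\xi$. Comparison with $u=-K_0x$ gives $\|P(s;s_f)\|\le c$. Along the optimal trajectory, $Cx$ and $u$ therefore have $L^2$ norms at most $c|\xi|$. Write
\[
\dot x=(A-L_0C)x+L_0Cx+Bu .
\]
Variation of constants, with the Cauchy--Schwarz and Young inequalities, gives
\[
\sup_{[s,s_f]}|x|^2+\int_s^{s_f}|x|^2\dd t\le c|\xi|^2 .
\]
We now use Datko's argument \cite{Datko}. Since $s$ is arbitrary, $\|\Psi_{s_f}(t,\tau)\|\le c$ for all $\tau\le t\le s_f$. Thus $(t-s)|x(t)|^2\le c\int_s^t|x|^2\le c|\xi|^2$. It follows that $\|\Psi_{s_f}(t,s)\|\le1/2$ once $t-s$ exceeds a constant, and iteration gives the exponential bound.

For $s_f'>s_f$, the difference $X=P(\cdot;s_f')-P(\cdot;s_f)$ satisfies
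\[
-\dot X=(A-SP(\cdot;s_f'))^\top X+X(A-SP(\cdot;s_f)).
\]
Hence $X(s)=\Psi_{s_f'}(s_f,s)^\top P(s_f;s_f')\Psi_{s_f}(s_f,s)$, which has norm at most $ce^{-2\mu(s_f-s)}$. So $P(\cdot;s_f)$ converges locally uniformly, at the stated rate, to a solution $P^*\ge0$ of \eqref{PRE}. The limit is periodic because $P(s+T;s_f+T)=P(s;s_f)$. The bound on the transition matrices passes to the limit.

\subsection{Proof of Theorem \ref{thm:VI}}
Put $s_f=L\Delta$, and let $\bar p$ be the bound on $\|P(\cdot;s_f)\|$ from Lemma \ref{lem:nominal}. We argue by backward induction. Suppose that $\|P_l\|\le\bar p+1$ for $i<l\le L$, which is true for $i=L-1$. Let $Y$ be the linear interpolant of $P_i,\dots,P_L$ on $[\tau_i,s_f]$. By \eqref{VI}, $Y$ and $\dot Y$ are bounded by a constant that depends only on $\bar p$, $\kappa_1$ and $T$. In particular, $\|Y-P_{l+1}\|\le c\Delta$ on $I_l$. Consequently,
\[
-\dot Y-\mathcal F_s(Y)=(\hat A-A)^\top Y+Y(\hat A-A)-Y(\hat S-S)Y+\hat Q-Q+d_0,\qquad\|d_0\|\le c\Delta .
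\]
By Fact \ref{f:ibp}, the integral of this residual over any subinterval of length at most $T$ has norm at most $c\eta$. For small $\eta_1$, Lemma \ref{lem:weak} gives
\[
\|P_i-P(\tau_i;s_f)\|\le c\eta\le1,
\]
with $c$ independent of $i$ and $L$. This closes the induction. The claim follows from the last estimate of Lemma \ref{lem:nominal}.

\subsection{Proof of Lemma \ref{lem:exp}}
Put $d=n+m$. Assumption \ref{as:2} holds with
\[
f_k=\begin{bmatrix}A&B\\0&0\end{bmatrix}z_k,\qquad\Sigma_k=\begin{bmatrix}D_k\\0\end{bmatrix}.
\]
Let $\Phi_z(\tau)$ be the fundamental matrix of this drift, with $\Phi_z(0)=I$. Then $\|\Phi_z^{\pm1}\|\le e^{2\kappa T}$ on $[0,T]$, and
\[
z_k(\tau)=\Phi_z(\tau)\big(z_k(0)+y_k(\tau)\big),\qquad y_k(\tau)=\int_0^\tau\Phi_z^{-1}\Sigma_k\,\dd w_k .
\]
In this proof $c$ depends only on $n,m,T,\kappa$.

Fix a batch. Each $\mathbf e_l$ is the initial value in at least $M/(2d)$ of its periods. Let $\bar y_l$ be the average of $y_k$ over those periods. Each entry of $\bar y_l(\tau_j)$ is the terminal value of a martingale with quadratic variation at most $c\eps^2$. By Fact \ref{f:mart}, a union bound and \eqref{grid}, with probability at least $1-\delta/4$,
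\[
\max_{l,j}|\bar y_l(\tau_j)|\le c\eps\sqrt{\log(2J/\delta)}\le c\sqrt\Delta .
\]
For small $\Delta_0$, the matrix $Z_j$ with columns $\mathbf e_l+\bar y_l(\tau_j)$ then has all singular values at least $1/2$. A second moment matrix dominates the outer product of the mean. Applying this to each group of periods gives
\[
G_j\ge\frac1{2d}\Phi_z(\tau_j)Z_jZ_j^\top\Phi_z(\tau_j)^\top\ge\frac{e^{-4\kappa T}}{8d}\,I=:\alpha I .
\]

For the upper bound, let $\sigma>0$ and $y_k^*=\sup_\tau|y_k(\tau)|$. Fact \ref{f:mart}, applied conditionally, gives a constant $c_1$ with $\mathbb E[\exp((y_k^*)^2/(c_1\sigma^2))\mid\mathcal G_{kT}]\le2$. By successive conditioning and Markov's inequality, with probability at least $1-\delta/4$,
\[
\big\langle(y_k^*)^2\big\rangle_M\le c_1\big(\sigma^2+\eps^2\log(4/\delta)\big)\le c .
\]
Since $|f_k|\le2\kappa|z_k|$, this provides $\beta\ge1$. A union bound over the two batches finishes the proof. If $\sigma=0$, then $y_k=0$ and both estimates hold surely.

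\subsection{Proof of Lemma \ref{lem:LS}}
We fix a batch and omit its index. The proof has four steps.

Step 1) \emph{Decomposition.} For $\tau\in I_j$, put $W(\tau)=\int_\tau^{\tau_{j+1}}\Theta$, so that $\|W\|\le2\kappa\Delta$. Integration by parts gives $\int_{I_j}\Theta z_k\,\dd\tau=\Delta\Theta_j^\Delta z_{k,j}+\int_{I_j}W\dd z_k$. On $\mathcal E$, \eqref{sde} and \eqref{LS} therefore give $\hat\Theta_j=\Theta^\Delta_j+b_j+\nu_j$, where
\[
b_j=\frac1\Delta\Big\langle\int_{I_j}Wf_k\,\dd\tau\;z_{k,j}^\top\Big\rangle_MG_j^{-1},\qquad
\nu_j=\frac1\Delta\Xi_jG_j^{-1},\qquad
\Xi_j=\Big\langle\int_{I_j}(D_k+W\Sigma_k)\dd w_k\;z_{k,j}^\top\Big\rangle_M .
\]
By continuity, $\langle|z_k(\tau)|^2\rangle_M\le\beta^2$ on $\mathcal E$ for every $\tau$. The Cauchy--Schwarz inequality gives $\|b_j\|\le2\kappa\beta^2\Delta/\alpha$.

Define also
\[
\Gamma_j=\Big\langle\int_0^{\tau_j}(\Sigma_k\dd w_k)z_k^\top\Big\rangle_M,\qquad
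\tilde G_j=G_j-\Gamma_j-\Gamma_j^\top .
\]
By It\^o's formula,
\[
\tilde G_j=G_0+\int_0^{\tau_j}\big\langle f_kz_k^\top+z_kf_k^\top+\Sigma_k\Sigma_k^\top\big\rangle_M\dd\tau .
\]
Hence $\|\tilde G_j-\tilde G_{j-1}\|\le2\beta^2\Delta$ on $\mathcal E$.

Step 2) \emph{Martingale bounds.} Let $a$ be a scalar step function, measurable at the start of the batch, with $\|a\|_{L^2(0,T)}\le a_0$ for a deterministic $a_0$. Concatenate the periods in real time. Each entry of $\sum_ja_j\Xi_j$ is then the terminal value of a continuous local martingale. On $\mathcal E$ its quadratic variation is at most
\[
\frac{c\sigma^2}{M}\sum_j\Delta a_j^2\big\langle|z_{k,j}|^2\big\rangle_M\le c\eps^2a_0^2 .
\]
The same holds for the entries of $\Gamma_j$, with the bound $c\eps^2$. By Fact \ref{f:mart}, a union bound and \eqref{grid}, there is $\mathcal E'\subset\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\le\delta/2$ on which, in both batches,
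\[
\max_j\|\Xi_j\|\le c\eps\sqrt{\Delta\log(2J/\delta)}\le c\Delta,\qquad
\max_j\|\Gamma_j\|\le c\eps\sqrt{\log(2J/\delta)}\le c\sqrt\Delta .
\]
On $\mathcal E'$ we thus have $\|\nu\|_\infty\le c$ and, for small $\Delta$, $\tilde G_j\ge\alpha I/2$. So $\Lambda_j=\tilde G_j^{-1}$ satisfies
\begin{equation}\label{Lam}
\|\Lambda_j\|\le c,\qquad\|\Lambda_j-\Lambda_{j-1}\|\le c\Delta .
\end{equation}
Integrating the tail bound of Fact \ref{f:mart} also gives
\begin{equation}\label{mom}
\mom{\textstyle\sum_ja_j\Xi_j}\le c\eps a_0\sqrt p,\qquad\mom{\Gamma_j}\le c\eps\sqrt p .
\end{equation}

Step 3) \emph{Removing the inverse Gram matrices.} The relation $\Delta\nu_jG_j=\Xi_j$ can be written as $\Delta\nu_j=\Xi_j\Lambda_j-\Delta\nu_j(\Gamma_j+\Gamma_j^\top)\Lambda_j$. Put $U_l=\sum_{j<l}a_j\Xi_j$. Summation by parts gives, on $\mathcal E'$,
\[
\int_0^Ta\nu\,\dd\tau=U_J\Lambda_{J-1}-\sum_{l=1}^{J-1}U_l(\Lambda_l-\Lambda_{l-1})-\sum_{j=0}^{J-1}\Delta a_j\nu_j(\Gamma_j+\Gamma_j^\top)\Lambda_j .
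\]
This identity is pathwise, so $\Lambda_j$ need not be adapted. By \eqref{Lam} and the Cauchy--Schwarz inequality, the norm of the right side is at most
\[
c\|U_J\|+c\Delta\sum_{l=1}^{J-1}\|U_l\|+ca_0\Big(\Delta\sum_{j=0}^{J-1}\|\Gamma_j\|^2\Big)^{1/2}.
\]
Estimate \eqref{mom} applies to each $U_l$. Minkowski's inequality, in $L^p$ for the first two terms and in $L^{p/2}$ for the third, yields
\begin{equation}\label{core}
\mom{\textstyle\int_0^Ta\nu\,\dd\tau}\le c\eps a_0\sqrt p .
\end{equation}
This remains true when $a$ is not a step function. Indeed, replacing $a$ by $a^\Delta$ preserves the integral and does not increase the $L^2$ norm.

Step 4) \emph{Suprema.} Let $|a|\le1$. Apply \eqref{core} to the restriction of $a$ to each of the $2^l$ dyadic subintervals of $[0,T]$ of length $2^{-l}T$. The largest norm $X_l$ of these $2^l$ integrals satisfies $\mom{X_l}\le c2^{l/p-l/2}\eps\sqrt p$. Up to a null set, every interval $[0,t]\subset[0,T]$ is a disjoint union of dyadic intervals, at most one of each length. Hence
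\[
\|a\nu\|_\star\le3\sup_{t\in[0,T]}\Big\|\int_0^ta\nu\,\dd\tau\Big\|\le3\sum_{l\ge0}X_l .
\]
Since $p\ge4$, summing over $l$ proves the first bound in \eqref{white}. For the second, let $a$ be a translate of the kernel of $V_N$. Then \eqref{core} gives $\mom{V_N\nu(t)}\le c\eps\sqrt{Np}$ for each $t$. Passing to the maximum over the $16N$ points of Fact \ref{f:VP} costs a factor $(16N)^{1/p}$.

\subsection{Proof of Theorem \ref{thm:main}}
We work on the event $\mathcal E'$ of Lemma \ref{lem:LS}. There $\|\hat\Theta^{(i)}\|_\infty\le c_2$ for a constant $c_2$, so $\hat A,\hat S,\hat Q$ are bounded by a constant.

Put $S_\Delta=B^\Delta R_\Delta^{-1}B^{\Delta\top}$. The function $B-B^\Delta$ has mean zero on each cell, and so
\[
(BR_\Delta^{-1}B^\top)^\Delta-S_\Delta=\big((B-B^\Delta)R_\Delta^{-1}(B-B^\Delta)^\top\big)^\Delta .
\]
Together with $\|R_\Delta^{-1}-R^{-1}\|_\infty\le c\Delta$ and \eqref{cell}, this gives $\|S_\Delta-S\|_\star\le c(\Delta+\omega_B(\Delta)^2)$. Next,
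\[
\hat B^{(1)}R_\Delta^{-1}\hat B^{(2)\top}-S_\Delta
=(\hat B^{(1)}-B^\Delta)R_\Delta^{-1}B^{\Delta\top}+\hat B^{(1)}R_\Delta^{-1}(\hat B^{(2)}-B^\Delta)^\top .
\]
Let $\nu_B^{(i)}$ denote the last $m$ columns of $\nu^{(i)}$. By Lemma \ref{lem:LS} and \eqref{cell}, the quantity $\eta$ of Theorem \ref{thm:VI} satisfies $\eta\le c(\Delta+\omega_B(\Delta)^2)+Z$, where
\[
Z=\|\nu^{(1)}\|_\star+\|\nu_B^{(1)}R_\Delta^{-1}B^{\Delta\top}\|_\star+\|\hat B^{(1)}R_\Delta^{-1}\nu_B^{(2)\top}\|_\star .
\]
In the last term, multiply $\hat B^{(1)}$ by the indicator of $\{\|\hat B^{(1)}\|_\infty\le c_2\}$. This changes nothing on $\mathcal E'$, and it makes the weight bounded and $\mathcal G_{MT}$-measurable. The weights in the other two terms are deterministic. Applying \eqref{white} entry by entry gives $\mom{Z}\le c\eps\sqrt p$.

Use Markov's inequality with $p=\ell_1$ for $Z$, and with $p=\ell_N$ for $\|V_N\nu^{(1)}\|_\infty$, noting that $N^{1/\ell_N}\le e$. Outside a further event of probability at most $e^{-\ell_1}+e^{-\ell_N}\le\delta/2$, we obtain
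\[
Z\le c\eps\sqrt{\ell_1},\qquad\|V_N\nu^{(1)}\|_\infty\le c\eps\sqrt{N\ell_N}.
\]
Thus $\eta\le c\gamma_P$. For small $\gamma_0$, Theorem \ref{thm:VI} gives $\|P_j-P^*(\tau_j)\|\le c\gamma_P$ for $0\le j<J$. Since $P^*$ is periodic and Lipschitz, $\|\bar P-P^*\|_\infty\le c\gamma_P$.

By Fact \ref{f:VP} and Lemma \ref{lem:LS},
\[
\|\bar B-B\|_\infty\le4E_N(B)+3\omega_B(\Delta)+c\Delta+c\eps\sqrt{N\ell_N}.
\]
The same bound holds with $A$ in place of $B$ when $A$ is continuous. Statements 1) and 2) now follow from \eqref{out}, because all factors there are bounded.

Finally, $A-B\bar K=A-SP^*+B(K^*-\bar K)$. If $\gamma_K\le\gamma_0$ and $\gamma_0$ is small, Lemma \ref{lem:nominal} and Gronwall's inequality bound its transition matrix by $ce^{-\mu(t-s)/2}$. Statement 3) follows from \eqref{square}.

\subsection{Proof of Theorem \ref{thm:minimax}}
For $\eps>0$, put $h=(\eps^2\log(1/\eps))^{1/(2r+1)}$.

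\emph{Upper bounds.} Use the experiment of Lemma \ref{lem:exp}, which is admissible, and take $\delta=1/8$. If $\eps=0$, let $J'=N=J$. Otherwise put $\zeta=\eps^2\log^2(1/\eps)$, let $J'$ be the largest power of two not exceeding $\min\{J,1/\zeta\}$, and let $N=\lceil1/h\rceil$. Run Algorithm \ref{alg} on the subgrid of step $\Delta'=T/J'$, with $s_f\ge T$ so large that $e^{-2\mu s_f}\le\Delta'$.

For small $\eps>0$ we have
\[
\eps^2\log(16J')\le T\zeta\le\Delta'\le\max\{\Delta,2T\zeta\},
\]
so \eqref{grid} holds on the subgrid. For $\eps=0$ it is trivial, and we set $h=\zeta=0$. On $\mathcal N$ we have $\omega_B(\Delta')\le c(\Delta')^{\min\{r,1\}}$ and $E_N(B)\le cN^{-r}$. Also $\eps\sqrt{N\ell_N}\le ch^r$. Therefore
\[
\gamma_K\le c\big(\Delta^{\min\{r,1\}}+\zeta^{\min\{r,1\}}+h^r\big),\qquad
\gamma_P\le c\big(\Delta^{\min\{2r,1\}}+\zeta^{\min\{2r,1\}}+\eps\big).
\]
Since $\min\{r,1\}>r/(2r+1)$, we have $\zeta^{\min\{r,1\}}\le ch^r$. If $r>1/4$, then $\zeta^{\min\{2r,1\}}\le c\eps$. Lemma \ref{lem:exp} and Theorem \ref{thm:main} give both upper bounds, with total failure probability at most $1/4$.

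\emph{Preparation for the lower bounds.} Since $K^\circ\not\equiv0$, there are an interval $\mathcal I\subset(0,T)$ and a unit vector $v$ such that $|B^{\circ\top}P^\circ v|\ge1/c$ on $\mathcal I$. Then also $|P^\circ v|\ge1/c$ on $\mathcal I$. Let $\Phi$ be the transition matrix of $A^\circ$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum $1$. Below, $\vartheta>0$ is a small constant on which $c$ does not depend. It is fixed first, and then $\Delta$ and $\eps$ are taken small.

Consider a problem $(A^\circ,B',C',R)$ that satisfies Assumption \ref{as:1} with constants $(2\kappa,\lambda/2)$, and mark its quantities by a prime. Apply Lemma \ref{lem:weak}, for the nominal problem, to $Y=P'(\cdot;s_f)$. The residual is $Q'-Q-Y(S'-S^\circ)Y$. Using Fact \ref{f:ibp} and letting $s_f\to\infty$, we get
\begin{equation}\label{up}
\|P'-P^\circ\|_\infty\le c\big(\|S'-S^\circ\|_\star+\|Q'-Q\|_\star\big)
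\end{equation}
whenever the right side is small.

Suppose moreover that $C'=C$ and $S'-S^\circ=U+U'$, with $U,U'$ bounded and periodic and $U\ge0$. Let $\Psi$ be the transition matrix of $A^\circ-S^\circ P^\circ$, and put $X=P'-P^\circ$. Letting $s_f\to\infty$ in \eqref{voc} gives
\[
-X(0)=\int_0^\infty\Psi(t,0)^\top\big(XS^\circ X+P'UP'+P'U'P'\big)\Psi(t,0)\,\dd t .
\]
The first two terms are positive semidefinite, and $\Psi(t,0)^{-1}$ is bounded on $[0,T]$. Estimating the third term period by period with Fact \ref{f:ibp}, we obtain
\begin{equation}\label{low}
\mathrm{tr}\big(P^\circ(0)-P'(0)\big)\ge\frac1c\int_0^T\mathrm{tr}(P'UP')\,\dd t-c\|U'\|_\star .
\end{equation}

We construct four families of alternatives. In Cases 1) and 2), $D=0$ and the alternative produces exactly the same samples as the nominal system, for every learner. The risk is then at least half the distance between the two targets. Both cases use the following device. With $q=2nm+1$, consider on a cell $I_j$ the functions
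\begin{equation}\label{chi}
\chi(\tau)=\sum_{l=1}^q\theta_l\,\psi\big(q(\tau-\tau_j)/\Delta-l+1\big),\qquad\max_l|\theta_l|=1 .
\end{equation}
Any $2nm$ homogeneous linear conditions can be met by such a function. It satisfies $\max|\chi|=1$ and $\int_{I_j}\chi^2\ge\Delta/c$. All perturbations are extended periodically.

Case 1) \emph{Both risks are at least a constant times $\Delta$.} Take one cell $I_j\subset\mathcal I$. Choose $\chi$ as in \eqref{chi}, zero on the other cells, with
\[
\int_{I_j}\chi(\tau)\Phi(\tau_{j+1},\tau)B^\circ(\tau)\,\dd\tau=0 .
\]
Put $\varphi=\vartheta\Delta\chi$, and consider
\[
A=A^\circ-\frac{\dot\varphi}{1+\varphi}I,\qquad B=B^\circ .
\]
This system lies in $\mathcal N$ for small $\vartheta$, since $|\dot\varphi|\le c\vartheta$. The variable $y=(1+\varphi)x$ satisfies $\dot y=A^\circ y+(1+\varphi)B^\circ u$ and equals $x$ at the sampling instants. By the choice of $\chi$, held inputs produce the nominal samples.

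In the variable $y$ the problem has $B'=(1+\varphi)B^\circ$ and $C'=C/(1+\varphi)$. It satisfies Assumption \ref{as:1} with the gains $K_0/(1+\varphi)$ and $(1+\varphi)L_0$. By \eqref{up}, $\|P'-P^\circ\|_\infty\le c\vartheta\Delta^2$. The cost matrix in the variable $x$ is $P^*=(1+\varphi)^2P'$. At a point where $|\chi|=1$, it follows that
\[
\|B^{\circ\top}(P^*-P^\circ)\|\ge\vartheta\Delta/c-c\vartheta\Delta^2 .
\]
So both the gains and the cost matrices differ by at least a constant times $\Delta$.

Case 2) \emph{For $r<1$, the risks $\mathcal R_K$ and $\mathcal R_P$ are at least constants times $\Delta^r$ and $\Delta^{2r}$.} On every cell $I_j\subset\mathcal I$, choose $\chi$ as in \eqref{chi} subject to the $2n$ conditions
\[
\int_{I_j}\chi(\tau)\Phi(\tau_{j+1},\tau)v\,\dd\tau=0,\qquad\int_{I_j}\chi B^\circ R^{-1}\mathbf e_1\,\dd\tau=0 .
\]
Set $\chi=0$ elsewhere. Put $a=\vartheta\Delta^r$, $A=A^\circ$ and $B'=B^\circ+a\chi v\mathbf e_1^\top$. Then $\|B'-B^\circ\|_{C^r}\le c\vartheta\le\rho$, and the first condition makes the samples nominal. We have $S'-S^\circ=U+U'$ with
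\[
U=a^2\chi^2(\mathbf e_1^\top R^{-1}\mathbf e_1)vv^\top,\qquad
U'=2a\chi\,\mathrm{sym}(B^\circ R^{-1}\mathbf e_1v^\top).
\]
The second condition and \eqref{cell} give $\|U'\|_\star\le ca\Delta$. By \eqref{up}, $\|P'-P^\circ\|_\infty\le ca(a+\Delta)$. Now
\begin{equation}\label{Kdiff}
R(K'-K^\circ)=(B'-B^\circ)^\top P^\circ+B'^\top(P'-P^\circ),
\end{equation}
and at a point where $|\chi|=1$ this has norm at least $a/c-ca(a+\Delta)$. This proves the claim for $\mathcal R_K$.

For small $\Delta$, the cells used cover at least half of $\mathcal I$, and $|P'v|\ge1/c$ on them. Hence \eqref{low} gives $\mathrm{tr}(P^\circ(0)-P'(0))\ge a^2/c-ca\Delta$. Since $r<1$, we have $\Delta/a\to0$, which proves the claim for $\mathcal R_P$.

In Cases 3) and 4), let $\eps>0$, $A=A^\circ$ and $D=\sigma I$. Given the past and the learner's decisions, the next sample is Gaussian. Its covariance does not depend on $B$ and is at least $\sigma^2\Delta I/c$. Since $|u|\le1$, replacing $B^\circ$ by $B'$ shifts its mean by a vector of squared norm at most $c\Delta\int_{I_j}\|B'-B^\circ\|^2$. The chain rule for the Kullback--Leibler divergence therefore gives, for the laws of the seed and the samples under any learner,
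\begin{equation}\label{KL}
\mathrm{KL}(\mathbb P_{B'}\,\|\,\mathbb P_{B^\circ})\le\frac c{\eps^2}\int_0^T\|B'-B^\circ\|^2\dd t .
\end{equation}

Case 3) \emph{$\mathcal R_K$ is at least a constant times $h^r$.} Place $q_h=\lfloor|\mathcal I|/h\rfloor$ disjoint intervals $(t_l,t_l+h)$ in $\mathcal I$, and put
\[
B_l(t)=B^\circ(t)+\vartheta h^r\psi\big((t-t_l)/h\big)v\mathbf e_1^\top,\qquad l=1,\dots,q_h .
\]
These systems lie in $\mathcal N$ for small $\vartheta$. By \eqref{up}, their cost matrices are within $c\vartheta h^{r+1}$ of $P^\circ$. Evaluating \eqref{Kdiff} at the peak of a bump shows that their gains are pairwise at least $\vartheta h^r/c$ apart. An estimate with error below half this distance identifies $l$.

By \eqref{KL}, each divergence from the nominal law is at most $c\vartheta^2\log(1/\eps)$. Also $\log q_h\ge\log(1/\eps)/(2r+1)$ for small $\eps$. By Fano's inequality \cite[Chapter 2]{Tsybakov}, every rule for identifying $l$ has average error probability at least
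\[
1-\frac{c\vartheta^2\log(1/\eps)+\log2}{\log q_h}.
\]
This exceeds $1/2$ for small $\vartheta$ and $\eps$, which proves the claim.

Case 4) \emph{$\mathcal R_P$ is at least a constant times $\eps$.} Let $a=\vartheta\eps$ and $B'=(1+a)B^\circ$, which is admissible for small $\eps$. Apply \eqref{low} with $U=(2a+a^2)S^\circ$ and $U'=0$. By \eqref{up}, on $\mathcal I$ we have
\[
\mathrm{tr}(P'S^\circ P')\ge|R^{-1/2}B^{\circ\top}P'v|^2\ge1/c .
\]
Hence $\|P'-P^\circ\|_\infty\ge\vartheta\eps/c$. By \eqref{KL} and Pinsker's inequality, the two laws are at total variation distance at most $c\vartheta<1/2$. Every test between them therefore errs with probability above $1/4$ under one of them, which proves the claim.

Cases 1), 2) and 3) give the lower bound in \eqref{RK}. Cases 1), 2) and 4) give the lower bound in \eqref{RP}.

\end{document}
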